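# Square-Root Suboptimality Bounds for Generalised Regret Optimal Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the semi-definite program (SDP) of Didier and Zeilinger for generalised regret synthesis. The setting is finite-horizon linear quadratic control with a known initial state and pointwise-in-time ellipsoidal disturbance bounds. For a positive definite disturbance weight with condition number $\kappa$, the level certified by the SDP is known to be at most $\frac{\pi}{2}\kappa$ times the best level of a causal linear controller. We reduce this factor to $\min\{\frac{\pi}{2}\sqrt\kappa,\sqrt{2\kappa}+1\}$, for all horizons and dimensions. A two-step system shows that the worst-case factor is at least $\frac12\sqrt\kappa$. Moreover, for every fixed $\kappa$, no polynomial-time method has a smaller worst-case factor than the SDP unless P = NP. Both lower bounds concern general weights, and the second lets the system dimensions grow. Under state and input constraints, with the unconstrained non-causal benchmark, our upper bound increases by one.

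*Keywords:* Optimal control theory, Regret minimisation, Robust controller synthesis, Semi-definite relaxation, Computational complexity

## 1. INTRODUCTION

Regret optimal control measures a causal controller against a benchmark which knows the whole disturbance sequence in advance. In the generalised dynamic regret problem, the excess cost must stay below $\mu\,\boldsymbol\delta^\top\mathcal W_w\boldsymbol\delta$, where $\boldsymbol\delta$ collects the initial state and the disturbances, $\mathcal W_w\succ0$ is a weight and the level $\mu$ is minimised. The identity weight gives dynamic regret, and the cost matrix of the benchmark gives the competitive ratio.

If only the total disturbance energy is bounded, an SDP solves this problem exactly. If each disturbance lies in its own ellipsoid, the S-procedure yields only an upper bound $\bar\mu^*$ on the best level $\bar\mu^*_{\mathrm{PWB}}$ of a causal linear controller. Didier and Zeilinger (2022, Theorem 2) quantify the loss as

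$$\frac{2}{\pi\kappa(\mathcal W_w)}\,\bar\mu^*\le\bar\mu^*_{\mathrm{PWB}}\le\bar\mu^*,\tag{1}$$

where $\kappa(\mathcal W_w)$ is the condition number. This paper determines the true order of the loss in $\kappa(\mathcal W_w)$, and whether another tractable synthesis could lose less.

*Related work.* Dynamic regret and competitive ratio optimal controllers were derived by Goel and Hassibi (2021a,b), and general weights were treated by Sabag et al. (2022). SDP formulations based on the system level parametrisation (Anderson et al., 2019) appear in Martin et al. (2022) and Didier et al. (2022). The latter obtain the factor $\pi/2$ for unweighted regret from the bounds of Nesterov (1998) and Ye (1999). For general weights, we know of no improvement of (1).

Our rounding builds on three known ideas: isolating the linear part of a function of a Gaussian (Rietz, 1974), rounding with bounded functions other than the sign (Charikar and Wirth, 2004; Feige and Langberg, 2006), and treating the mean of a relaxed solution separately (Raghavendra and Tan, 2012). Briët et al. (2017), following Guruswami et al. (2016), showed that Nesterov's factor is NP-hard to improve, and we use their subspace construction. Raghavendra and Steurer (2009) converted an SDP gap of unknown value into hardness for the Grothendieck problem, by a reduction from Unique Games.

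*Contribution.* We replace $\kappa(\mathcal W_w)$ in (1) by its square root, keeping the constant $2/\pi$. The condition number may also be measured after any block diagonal scaling, so every block diagonal weight has factor at most $\pi/2$. We then show that, over general weights, the square root is the correct order and that the exact worst-case factor of the SDP is NP-hard to improve for every fixed condition number.

## 2. PROBLEM FORMULATION

We write $M[z]=z^\top Mz$, $\langle M,Z\rangle=\operatorname{tr}(MZ)$ and $[q]=\{1,\dots,q\}$. Standard basis vectors are denoted by $e_j$. Consider the system and cost

$$x_{k+1}=A_kx_k+B_ku_k+E_kw_k,\qquad J=\sum_{k=0}^T\big(Q_k[x_k]+R_k[u_k]\big),$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^p$, $Q_k\succeq0$, $R_k\succ0$ and $E_k$ of full row rank. Bold letters denote stacked sequences, and $\boldsymbol\delta=(x_0,\mathbf w)$.

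**Assumption 1.** The initial state is known, and $w_k\in\mathbb W=\{w\mid P[w]\le1\}$ for $k=0,\dots,T-1$, where $P\succ0$.

**Assumption 2.** We have $\mathcal D\preceq\mathcal W_w\preceq\kappa\mathcal D$ for some $\mathcal D\succ0$ which is block diagonal with respect to $(x_0,w_0,\dots,w_{T-1})$.

Assumption 1 is in force throughout. Every $\mathcal W_w\succ0$ satisfies Assumption 2 with $\kappa=\kappa(\mathcal W_w)$, and block diagonal weights satisfy it with $\kappa=1$.

Write $\mathbf x=F\mathbf u+G\boldsymbol\delta$, and let $\mathcal Q,\mathcal R$ be the block diagonal cost matrices. Set $H=\mathcal R+F^\top\mathcal QF$ and $\Psi=-H^{-1}F^\top\mathcal QG$. Completing the square gives

$$J=\mathcal O[\boldsymbol\delta]+H[\mathbf u-\Psi\boldsymbol\delta],$$

where $\mathcal O[\boldsymbol\delta]$ is the optimal non-causal cost and the second term is the regret. A causal system response $\Phi$ is specified by $\mathbf u=\Phi_u\boldsymbol\delta$, where $u_k$ depends only on $x_0,w_0,\dots,w_{k-1}$.

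Let $S=\operatorname{blkdiag}(x_0,I)$, so that $\boldsymbol\delta=Sz$ for $z=(1,\mathbf w)$. The first coordinate of $z$ has index $0$. Define

$$L_\Phi=H^{1/2}(\Phi_u-\Psi)S,\qquad M_\Phi=L_\Phi^\top L_\Phi,\qquad W=S^\top\mathcal W_wS,$$

and let $\mathcal P_i[z]=P[w_{i-1}]$. The true and the certified level of $\Phi$ are

$$\mu(\Phi)=\inf\big\{\mu\mid M_\Phi[z]\le\mu W[z]\ \ \forall z\in\{1\}\times\mathbb W^T\big\},$$

$$\bar\mu(\Phi)=\inf\Big\{\mu\ \Big|\ \exists\lambda_i\ge0:\ \mu W-M_\Phi+\sum_{i=1}^T\lambda_i(\mathcal P_i-e_0e_0^\top)\succeq0\Big\}.\tag{2}$$

Clearly $\mu(\Phi)\le\bar\mu(\Phi)$. We set $\bar\mu^*_{\mathrm{PWB}}=\inf_\Phi\mu(\Phi)$ and $\bar\mu^*=\inf_\Phi\bar\mu(\Phi)$. By a Schur complement, the second problem is the SDP in Proposition 1 of Didier and Zeilinger (2022).

If $x_0=0$, the inequality defining $\mu(\Phi)$ extends to all $\mathbf w$ by homogeneity. Then $\lambda=0$ is feasible at that level and the SDP is exact. We therefore assume $x_0\neq0$, so that $W\succ0$.

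Finally, $\Gamma(\kappa)$ denotes the smallest constant such that $\bar\mu^*\le\Gamma(\kappa)\bar\mu^*_{\mathrm{PWB}}$ for all instances with $\kappa(\mathcal W_w)\le\kappa$, of any horizon and dimensions. Section 3 bounds $\Gamma$ from above, and Section 4 gives the lower bounds.

## 3. SUBOPTIMALITY BOUND VIA GAUSSIAN ROUNDING

The dual of (2) describes a disturbance by its mean and covariance. Sign rounding turns it into an admissible disturbance, but adds an error of constant relative size, whose cost the weight can amplify by $\kappa$. For large $\kappa$, we instead stay near the mean and keep only a fraction of order $\kappa^{-1/2}$ of the covariance. The squared error is then of order $\kappa^{-1}$, which offsets the amplification.

### 3.1 Reduction to a box

**Definition 1.** A *box model* with parameters $(\kappa,\mu_-,\mu_+)$ consists of

- matrices $M\succeq0$, $W$ and $D=\operatorname{diag}(d_0,\dots,d_N)\succ0$ with $D\preceq W\preceq\kappa D$,
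- a matrix $C\succeq0$ of order $N$ with unit diagonal,
- numbers $a_j,\sigma_j$ with $a_j^2+\sigma_j^2=1$, for $j\in[N]$.

With $a=(1,a_1,\dots,a_N)$ and $\Sigma=\operatorname{blkdiag}\big(0,(\sigma_j\sigma_lC_{jl})_{j,l}\big)$, these must satisfy

$$M[\xi]\le\mu_-W[\xi]\qquad\forall\xi\in\{1\}\times[-1,1]^N,\tag{3}$$

$$\langle M,\Sigma\rangle\ge\mu_+\big(W[a]+\langle W,\Sigma\rangle\big).\tag{4}$$

**Lemma 1.** Under Assumption 2, for every causal $\Phi$ there are box models with parameters $(\kappa,\mu(\Phi),\bar\mu^*)$ and $(\kappa,\mu(\Phi),\bar\mu(\Phi)-\mu(\Phi))$.

*Proof.* Let $\mathbb S=\{Z\succeq0\mid Z_{00}=1,\ \langle\mathcal P_i,Z\rangle\le1\ \forall i\}$, which is convex and compact. Problem (2) is strictly feasible. Its dual constraints are $Z\succeq0$, $\langle W,Z\rangle=1$ and $\langle\mathcal P_i,Z\rangle\le Z_{00}$, and they force $Z_{00}>0$. Strong duality and rescaling give

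$$\bar\mu(\Phi)=\max_{Z\in\mathbb S}\frac{\langle M_\Phi,Z\rangle}{\langle W,Z\rangle}.\tag{5}$$

Each $Z\in\mathbb S$ splits as $Z=aa^\top+\Sigma$, with $a=Ze_0\in\{1\}\times\mathbb W^T$, $\Sigma\succeq0$ and $\Sigma e_0=0$.

For any vector $c$, adding $H^{-1/2}c\,[x_0^\top\ \ 0]/\|x_0\|^2$ to $\Phi_u$ preserves causality and adds $ce_0^\top$ to $L_\Phi$. Hence (5) implies, for every $c$,

$$\max_{Z\in\mathbb S}\ \big(\|L_\Phi a+c\|^2+\langle M_\Phi,\Sigma\rangle-\bar\mu^*\langle W,Z\rangle\big)\ge0.$$

The expression is convex in $c$ and linear in $Z$. By the minimax theorem (Sion, 1958), a single $Z$ makes it non-negative for all $c$. Taking $c=-L_\Phi a$ gives (4) with $M=M_\Phi$ and $\mu_+=\bar\mu^*$.

For the second model, let $Z$ maximise (5). Since $M_\Phi[a]\le\mu(\Phi)W[a]\le\mu(\Phi)\langle W,Z\rangle$, we obtain (4) with $\mu_+=\bar\mu(\Phi)-\mu(\Phi)$.

In both cases, set $D=S^\top\mathcal DS$. In each time block, choose coordinates in which $P=I$ and $D$ is diagonal. The diagonal entries of $Z$ in each block sum to at most one, so the box $\{|z_j|\le\sqrt{Z_{jj}},\ j\ge1\}$ lies in $\mathbb W^T$. Discard the coordinates with $Z_{jj}=0$ and rescale the others so that $Z_{jj}=1$. This preserves (4) and $D\preceq W\preceq\kappa D$, gives $a$ and $\Sigma$ the required form, and yields (3) with $\mu_-=\mu(\Phi)$. ∎

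### 3.2 Rounding near the mean

Let $c,s:\mathbb R\to\mathbb R$ be measurable, with $c$ even, $s$ odd and $c^2+s^2\le1$. For a standard Gaussian $g$, define

$$c_0=\mathbb E\,c(g),\qquad v_c=\operatorname{Var}c(g),\qquad s_1=\mathbb E\,gs(g),\qquad s_2=\mathbb E\,s(g)^2.$$

**Lemma 2.** Let $\rho=\sqrt\kappa>1$ and $s_1\ne0$. Suppose that $\ell>1$ satisfies

$$\rho^2(\ell^2-1)v_c\le\ell(1-c_0)\big[2\rho(\ell^2-c_0)-(\rho^2+1)\ell(1-c_0)\big].\tag{6}$$

Then every box model with parameters $(\kappa,\mu_-,\mu_+)$ satisfies

$$\mu_+\le\mu_-\max\Big\{\frac{\ell^2}{s_1^2},\ 1+\rho^2\Big(\frac{s_2}{s_1^2}-1\Big)\Big\}.\tag{7}$$

*Proof.* Draw $(g_1,\dots,g_N)\sim\mathcal N(0,C)$ and set

$$\xi_0=1,\qquad\xi_j=a_jc(g_j)+\sigma_js(g_j).$$

By Cauchy–Schwarz, $|\xi_j|\le1$. Even and odd functions of the Gaussian vector are uncorrelated. Moreover, $s(g_j)-s_1g_j$ is uncorrelated with every $g_l$, because $\mathbb E[g_l\mid g_j]=C_{jl}g_j$. With $\tilde a=\mathbb E\xi=(1,c_0a_1,\dots,c_0a_N)$, it follows that

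$$\mathbb E\,\xi\xi^\top=\tilde a\tilde a^\top+V_c+s_1^2\Sigma+V_s.$$

Here $V_c,V_s\succeq0$ vanish in row $0$ and have diagonal entries $v_ca_j^2$ and $(s_2-s_1^2)\sigma_j^2$, respectively. Consequently,

$$\mathbb E\,M[\xi]\ge s_1^2\langle M,\Sigma\rangle,\qquad\langle W,V_s\rangle\le\rho^2\langle D,V_s\rangle\le\rho^2(s_2-s_1^2)\langle W,\Sigma\rangle.\tag{8}$$

We claim that

$$W[\tilde a]+\langle W,V_c\rangle\le\ell^2W[a].\tag{9}$$

Put $r=(\rho-\ell)/(\rho\ell-1)$, so that $1-r^2=(\rho^2-1)(\ell^2-1)/(\rho\ell-1)^2>0$. We have the identity

$$(1-r^2)\big(W[\tilde a]-\ell^2W[a]\big)=W[\tilde a-r\ell a]-W[r\tilde a-\ell a].$$

Using $D\preceq W\preceq\rho^2D$, and writing $\varphi(x)=\rho^2(x-r\ell)^2-(rx-\ell)^2$, we obtain

$$(1-r^2)\big(W[\tilde a]+\langle W,V_c\rangle-\ell^2W[a]\big)\le d_0\varphi(1)+\sum_{j=1}^Nd_ja_j^2\big[\varphi(c_0)+\rho^2(1-r^2)v_c\big].$$

Factoring the difference of squares gives

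$$\varphi(x)=-\frac{\rho^2-1}{(\rho\ell-1)^2}\,\ell(1-x)\big[2\rho(\ell^2-x)-(\rho^2+1)\ell(1-x)\big].$$

Thus $\varphi(1)=0$, and (6) states exactly that $\varphi(c_0)+\rho^2(1-r^2)v_c\le0$. This proves (9).

Taking expectations in (3) and applying (8) and (9) yields

$$s_1^2\langle M,\Sigma\rangle\le\mu_-\Big(\ell^2W[a]+\big(s_1^2+\rho^2(s_2-s_1^2)\big)\langle W,\Sigma\rangle\Big).$$

Comparison with (4) gives (7). ∎

**Proposition 1.** Let

$$\bar\Gamma(\kappa)=\min\Big\{\frac\pi2\sqrt\kappa,\ \sqrt{2\kappa}+1\Big\}.$$

Every box model satisfies $\mu_+\le\bar\Gamma(\kappa)\mu_-$. In particular, $\bar\mu^*\le\bar\Gamma(\kappa)\bar\mu^*_{\mathrm{PWB}}$ under Assumption 2.

*Proof.* We apply Lemma 2 in three ranges of $\rho$. For $\rho\le6$ we have $\bar\Gamma(\kappa)=\pi\rho/2$.

*(i) $1<\rho\le7/4$.* Take $c=0$, $s=\operatorname{sign}$ and $\ell^2=\rho$, so that $s_1^2=2/\pi$ and $s_2=1$. Condition (6) reads $\sqrt\rho\ge(\rho+1/\rho)/2$. The left side is concave, the right side is convex, and the inequality holds at $\rho=1$ and $\rho=7/4$. It therefore holds on the interval.

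The first entry of the maximum in (7) is $\pi\rho/2$. The second minus the first equals $(\rho-1)\big((\pi/2-1)\rho-1\big)$, which is non-positive since $\pi<22/7$.

*(ii) $7/4\le\rho\le6$.* Let $u=\sqrt3/2$, let $g'$ be a standard Gaussian, and take

$$c=\tfrac12,\qquad s(x)=\tfrac{\sqrt3}{2}\,\mathbb E\operatorname{sign}\big(\sqrt u\,x+\sqrt{1-u}\,g'\big),\qquad\ell^2=\tfrac{3\sqrt3}{8}\rho.$$

Then $s_1^2=\frac34\cdot\frac2\pi u=\frac{3\sqrt3}{4\pi}$, and the arcsine formula gives $s_2=\frac34\cdot\frac2\pi\arcsin u=\frac12$.

Condition (6) reads $2\ell-1/\ell\ge(\rho+1/\rho)/2$. Again the left side is concave in $\rho$ and the right side is convex. At $\rho=7/4$ the two sides are $1.19\ldots$ and $1.16\ldots$, and at $\rho=6$ they are $3.44\ldots$ and $3.08\ldots$. Hence (6) holds.

The first entry in (7) is $\pi\rho/2$. The second is at most the convex function $1+0.21\rho^2$, which is below $\pi\rho/2$ at both endpoints.

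*(iii) $\rho\ge6$.* Put $h=\sqrt2\rho>8$ and $\eta=1/(h-1)$. Define $\theta>0$ by $e^{-\theta^2/2}=1-\eta$, and take

$$c(x)=\cos\theta x,\qquad s(x)=\sin\theta x,\qquad\ell^2=2.$$

Then $c_0=1-\eta$, $v_c=(1-c_0^2)^2/2$, $s_1=\theta c_0$ and $s_2/s_1^2=\sinh(\theta^2)/\theta^2$. Since $1+\eta=h\eta$, condition (6) reduces to $h^2(1-\eta/2)^2\le h^2-2$. This holds because $0<h(1-\eta/2)<h-\frac12$.

From $2x/(2+x)\le\ln(1+x)\le x$ for $x\ge0$, we get

$$\frac4{2h-3}\le\theta^2\le\frac2{h-2}\le\frac2\rho.$$

The first entry in (7) is therefore at most

$$\Big(h-\frac32\Big)\frac{(h-1)^2}{(h-2)^2}=h+\frac12+\frac2{h-2}+\frac1{2(h-2)^2}<\sqrt2\rho+0.85.$$

This is below $\bar\Gamma(\kappa)$, as $6(\pi/2-\sqrt2)>0.93$. Since $\sinh(x)/x\le1+x^2/5$ on $(0,1]$, the second entry is at most $9/5$.

A box model for $\kappa=1$ is also one for every larger $\kappa$, so this case follows by continuity. The last statement follows from Lemma 1 by taking the infimum over $\Phi$. ∎

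### 3.3 State and input constrained systems

Robust state and input constraints restrict $\Phi$ to a subset of the causal responses. The shift used for the first model in Lemma 1 may leave this subset, but the second model needs no shift.

**Corollary 1.** Under Assumption 2, every non-empty set $\mathbb F$ of causal responses satisfies

$$\inf_{\Phi\in\mathbb F}\bar\mu(\Phi)\le\big(1+\bar\Gamma(\kappa)\big)\inf_{\Phi\in\mathbb F}\mu(\Phi).$$

*Proof.* Lemma 1 and Proposition 1 give $\bar\mu(\Phi)-\mu(\Phi)\le\bar\Gamma(\kappa)\mu(\Phi)$ for each $\Phi$. ∎

The benchmark here is still $\mathcal O$. A constrained benchmark can make the regret matrix indefinite, and that case is not covered.

## 4. LOWER BOUNDS ON THE SUBOPTIMALITY

We first realise ratio problems over a box as synthesis problems. This yields both an explicit gap and the hardness result.

### 4.1 Necessity of the square root

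**Lemma 3.** Let $M\succeq0$ have order $N\ge1$, let $D=\operatorname{blkdiag}(d,I_N)$ for a positive integer $d$, and let $D\preceq W\preceq\kappa D$. For every $\varepsilon>0$ there is an instance with $T=N$, $n=m=p=\max\{N,d\}$, $P=I$ and $\kappa(\mathcal W_w)\le\kappa$, such that

$$\inf_{c\in\mathbb R^N}\max_{y\in[-1,1]^N}\frac{M[y+c]}{W[(1,y)]}\le\bar\mu^*_{\mathrm{PWB}}\le\max_{y\in[-1,1]^N}\frac{M[y]}{W[(1,y)]}+\varepsilon.\tag{10}$$

Moreover, every random vector $y$ with $\mathbb E\,y_j^2\le1$ for all $j$ satisfies

$$\bar\mu^*\ge\frac{\mathbb E\,M[y-\mathbb Ey]}{\mathbb E\,W[(1,y)]}.\tag{11}$$

For rational data, the instance is rational and is computable in time polynomial in $d$ and the input length.

*Proof.* Pad $M$ and $y$ with zeros to dimension $n$. Put $\hat M=M+\frac\varepsilon2I$ and $\eta=\min\{1,\varepsilon/(2N\operatorname{tr}\hat M)\}$. Let $x_0$ have $d$ entries equal to one and the others zero. Choose

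$$A_0=0,\quad B_0=I,\quad R_0=Q_T=2\hat M,\quad E_k=\eta I+(1-\eta)e_{k+1}e_{k+1}^\top,$$

with $A_k=R_k=I$ and $B_k=0$ for $k\ge1$, and $Q_k=0$ for $k<T$.

Decompose $w_k=y_{k+1}e_{k+1}+w_k^\perp$ orthogonally, and likewise a general initial state as $tx_0+x^\perp$. Define

$$\mathcal W_w[\boldsymbol\delta]=W[(t,y)]+\|x^\perp\|^2+\sum_k\|w_k^\perp\|^2.$$

Then $I\preceq\mathcal W_w\preceq\kappa I$. With $\hat y=y+\eta\sum_kw_k^\perp$, we have $x_T=u_0+\hat y$ and

$$J=\hat M[\hat y]+\hat M[2u_0+\hat y]+\sum_{k\ge1}\|u_k\|^2.$$

The last two terms form the regret, and $u_0$ does not depend on $\mathbf w$. Setting all $w_k^\perp=0$ gives the lower bound in (10). It also gives (11), by using the second moment matrix of $(1,\mathbf w)$ in (5).

Let $\nu$ be the maximum on the right of (10). For $\mathbf u=0$ and $\mathbf w\in\mathbb W^T$, the regret is $\hat M[\hat y]$, and

$$\sqrt{\hat M[\hat y]}\le\sqrt{(\nu+\varepsilon/2)\,W[(1,y)]}+\sqrt{(\varepsilon/2)\textstyle\sum_k\|w_k^\perp\|^2}.$$

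Cauchy–Schwarz bounds the square of the right side by $(\nu+\varepsilon)\mathcal W_w[\boldsymbol\delta]$. ∎

**Proposition 2.** For every $\kappa\ge3$ there is an instance with $T=n=m=p=2$, $\kappa(\mathcal W_w)\le\kappa$ and $\bar\mu^*>\frac12\sqrt\kappa\,\bar\mu^*_{\mathrm{PWB}}$.

*Proof.* Choose $\alpha\le\beta$ with $\alpha+\beta=\alpha\beta=\kappa+1$, so that $1<\alpha\le2$. In the coordinates

$$X=t+\frac{y_1+y_2}2,\qquad Y=t-\frac{y_1+y_2}2,\qquad b=\frac{y_1-y_2}2,$$

define $M[y]=b^2$ and $W[(t,y)]=\alpha X^2-2XY+\beta Y^2+2b^2$. The form in $(X,Y)$ has eigenvalues $1$ and $\kappa$, and $X^2+Y^2+2b^2=2t^2+\|y\|^2$. Hence Lemma 3 applies with $d=2$.

For $t=1$ and $y\in[-1,1]^2$ we have $|b|\le Y$. Minimising over $X$ gives

$$W[(1,y)]\ge(\beta-1/\alpha)Y^2+2b^2\ge(\kappa+3-\alpha-1/\alpha)b^2\ge(\kappa+\tfrac12)b^2.$$

Thus $\bar\mu^*_{\mathrm{PWB}}\le1/(\kappa+\frac12)+\varepsilon$.

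Next, let $(1+a)/(1-a)=\sqrt{\beta/\alpha}$ and $\sigma^2=1-a^2$. Take $y=(a,a)\pm(\sigma,-\sigma)$ with equal probabilities. Then $b^2=XY=\sigma^2$ and $W[(1,y)]=2\sqrt{\kappa+1}\,\sigma^2$, so (11) gives $\bar\mu^*\ge1/(2\sqrt{\kappa+1})$. Since $\kappa+\frac12>\sqrt{\kappa(\kappa+1)}$, the claim follows for small $\varepsilon$. ∎

### 4.2 Hardness of improving on the SDP

A label cover instance consists of a regular graph with vertex set $V$, a label set $[n_L]$, and maps $\pi_{ev},\pi_{ew}$ from $[n_L]$ to a second finite set for each edge $e=(v,w)$. A labelling of the vertices satisfies $e$ if the labels of $v$ and $w$ have the same image.

We use the following theorem of Guruswami et al. (2016), as stated in Briët et al. (2017, Theorem 2.1 of the arXiv version). For all $\zeta,\vartheta>0$, with label sets whose sizes depend only on $\zeta$ and $\vartheta$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labelling satisfies less than a fraction $\zeta$. This holds for instances with the following properties:

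1. At each vertex $v$, two distinct labels have the same image under $\pi_{ev}$ for at most a fraction $\vartheta$ of the incident edges.
2. Each preimage of a point under $\pi_{ev}$ has at most $t_0$ elements, where $t_0$ depends only on $\zeta$.
3. Any fraction $\tau$ of the vertices spans at least a fraction $\tau^2/2$ of the edges.

The next lemma is the decoding argument of Briët et al. (2017, Section 3), applied to several copies of their subspace.

**Lemma 4.** For every $\tau\in(0,1)$ and integer $K\ge1$ there is an $n_L$ such that, given a finite set $V$ and a rational subspace $\mathcal U\subseteq(\mathbb R^{n_L})^V$, it is NP-hard to distinguish the following cases.

- *Yes:* $\mathcal U$ contains $K$ pairwise orthogonal elements $b$, each having a standard basis vector as its component $b_v$ at every $v$.
- *No:* for every $b\in\mathcal U$, at most a fraction $\tau$ of the $v\in V$ satisfy both $\|b_v\|_\infty>\tau$ and $\|b_v\|_2\le1/\tau$.

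*Proof.* First let $K=1$. Take $\zeta=\tau^{10}/64$ and $\vartheta=\tau^{10}/(1024t_0^4)$. Define $\mathcal U$ by

$$\sum_{i\in\pi_{ev}^{-1}(j)}b_{v,i}=\sum_{i\in\pi_{ew}^{-1}(j)}b_{w,i}\qquad\text{for all edges }e=(v,w)\text{ and all }j.\tag{12}$$

A labelling which satisfies all edges gives the Yes case.

Suppose that some $b\in\mathcal U$ violates the No condition, and let $V'$ be the set of vertices satisfying the two inequalities. For $v\in V'$, the set $I_v=\{i:|b_{v,i}|>\tau/(4t_0)\}$ has at most $16t_0^2/\tau^4$ elements. By properties 1 and 3, a fraction of at least $\tau^2/2-\vartheta(16t_0^2/\tau^4)^2=\tau^2/4$ of the edges lie inside $V'$ and have $\pi_{ev},\pi_{ew}$ injective on $I_v,I_w$.

On such an edge, choose $i$ with $|b_{v,i}|>\tau$ and put $j=\pi_{ev}(i)$. By property 2, the left side of (12) exceeds $3\tau/4$ in modulus. At most one index on the right lies in $I_w$, and the others contribute at most $\tau/4$. Hence $|b_{w,i'}|>\tau/2$ for some $i'\in\pi_{ew}^{-1}(j)$.

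Label each $v\in V'$ independently and uniformly from $\{i:|b_{v,i}|>\tau/2\}$, a set of size at most $4/\tau^4$. The expected fraction of satisfied edges is at least $(\tau^2/4)(\tau^8/16)=\zeta$. This proves the case $K=1$.

For general $K$, construct $\mathcal U$ for $\tau/K$ and take the direct sum of $K$ copies on disjoint label sets. The Yes case is immediate, and the No case follows by a union bound over the copies. ∎

**Proposition 3.** Fix $\kappa\ge1$ and $1\le\gamma<\Gamma(\kappa)$. On rational instances with $\kappa(\mathcal W_w)\le\kappa$, it is NP-hard to compute a number $\hat\mu$ with $\bar\mu^*_{\mathrm{PWB}}\le\hat\mu\le\gamma\bar\mu^*_{\mathrm{PWB}}$.

*Proof.* We combine a fixed box model with Lemma 4. In the Yes case, admissible disturbances reproduce both sides of (4). In the No case, every admissible disturbance approximately inherits the bound (3).

*Step 1: a rational box model.* By the definition of $\Gamma$ and Lemma 1, there is a box model with $\mu_+>\gamma\mu_-$. Since $W[\xi]\ge d_0>0$ on the box and $W[a]\ge d_0$, small perturbations of the data require only small changes of $\mu_\pm$.

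Rational points are dense in the unit circle, the positive semi-definite cone and the set of correlation matrices. If $\kappa>1$, we can approximate $(D,W)$ by a rational pair with $D\prec W\prec\kappa D$ and then decrease $\kappa$ to a rational number. If $\kappa=1$, we keep $W=D$. We may thus assume that all data are rational, that $\sigma_j\ne0$ for all $j$ and, after scaling $M,W,D$ together, that all $d_j$ are integers.

The model is now fixed, and constants in $O(\cdot)$ depend only on it. Fix also an integer $K$ and a rational $\varepsilon>0$. Let $(V,\mathcal U)$ be an input of Lemma 4, with $\tau$ to be chosen in Step 4.

*Step 2: the instance.* Choose an integer $q$ and maps $\phi_j:[q]\to\{-1,1\}$ with mean $a_j$. Then $\chi_j=(\phi_j-a_j)/\sigma_j$ has mean zero and variance one. Give $\Omega_j=V\times[q]^{n_L}\times[d_j]$ the uniform probability measure, and give $\mathcal U$ the inner product $\langle b,b'\rangle=\mathbb E_v\,b_v^\top b'_v$. The map $\iota_j:\mathcal U\to L^2(\Omega_j)$ defined by

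$$(\iota_jb)(v,z,\cdot)=\sum_ib_{v,i}\chi_j(z_i)$$

is an isometry, and its range is orthogonal to all functions of $v$ alone.

The new variable $y$ lists the values of functions $f_j:\Omega_j\to\mathbb R$, $j\in[N]$. Decompose each of them orthogonally as

$$f_j=h_j+\iota_jb^j+r_j,\qquad h_j(v)=\mathbb E[f_j\mid v],\qquad b^j=\iota_j^*f_j\in\mathcal U.$$

Let $\Lambda=\operatorname{blkdiag}\big(0,(C_{jl}\langle b^j,b^l\rangle)_{j,l}\big)$, which is positive semi-definite by the Schur product theorem. With $h=(h_1,\dots,h_N)$, define the quadratic forms

$$M'[y]=\langle M,\Lambda\rangle,\qquad W'[(t,y)]=\mathbb E_vW[(t,h(v))]+\langle W,\Lambda\rangle+\kappa\sum_jd_j\|r_j\|^2.$$

Then $M'\succeq0$ and $D'\preceq W'\preceq\kappa D'$, where

$$D'[(t,y)]=d_0t^2+\sum_jd_j\|f_j\|^2=d_0t^2+\frac{\|y\|_2^2}{|V|q^{n_L}}.$$

After multiplying the three forms by $|V|q^{n_L}$, Lemma 3 applies with $d=d_0|V|q^{n_L}$. All projections are rational and $q^{n_L}$ is a constant, so the reduction takes polynomial time.

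*Step 3: the Yes case.* Let $b$ be one of the $K$ given elements, with $b_v=e_{i(v)}$. The functions

$$f_j(v,z,\cdot)=\phi_j(z_{i(v)})=a_j+\sigma_j(\iota_jb)(v,z,\cdot)$$

take values in $\{-1,1\}$ and have $h_j=a_j$, $b^j=\sigma_jb$ and $r_j=0$. Thus

$$M'[y]=\langle M,\Sigma\rangle,\qquad W'[(1,y)]=W[a]+\langle W,\Sigma\rangle.$$

The resulting $K$ vectors $y$ are pairwise orthogonal with respect to $M'$. The average of $M'[y+c]$ over them is smallest when $-c$ is their mean, and then equals $(1-1/K)\langle M,\Sigma\rangle$. By (4) and (10),

$$\bar\mu^*_{\mathrm{PWB}}\ge(1-1/K)\mu_+.\tag{13}$$

*Step 4: Gaussian approximation in the No case.* Fix any $y$ with entries in $[-1,1]$, so that $\|b^l\|\le1$ for all $l$. Let $G_v$ be the Gram matrix of $b_v^1,\dots,b_v^N$. Then $\mathbb E_v\operatorname{tr}G_v\le N$.

Given $v$, the vector $Y^j=(\iota_jb^1,\dots,\iota_jb^N)$ is a sum of independent centred vectors and has covariance $G_v$. Let $\Delta_{j,v}$ be the Wasserstein-1 distance between its conditional law and $\mathcal N(0,G_v)$. We claim that

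$$\mathbb E_v\Delta_{j,v}\le\varepsilon\qquad\forall j\in[N],\tag{14}$$

provided $\tau$ is small enough in terms of $\varepsilon$ and the box model only.

For $A\le1/\tau$, call $v$ good if $\operatorname{tr}G_v\le A^2$ and $\|b^l_v\|_\infty\le\tau$ for all $l$. By Markov's inequality and the No condition, the other vertices form a fraction of at most $N(A^{-2}+\tau)$. Since $\Delta_{j,v}\le2\sqrt{\operatorname{tr}G_v}$, Cauchy–Schwarz bounds their contribution to (14) by $2N\sqrt{A^{-2}+\tau}$.

For fixed $A$, the distances at good vertices tend to zero as $\tau\to0$, uniformly in $n_L$ and the coefficients. Otherwise there would be a sequence of counterexamples with $j$ fixed and $G_v$ convergent. Its summands are bounded by $\sqrt N\tau\|\chi_j\|_\infty\to0$. By the Lindeberg central limit theorem, both laws converge weakly to the same Gaussian. Their second moments are bounded, so they also converge in Wasserstein-1 distance, a contradiction. Choosing first $A$ large and then $\tau$ small proves (14).

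*Step 5: transfer to the box model.* Draw $v$ uniformly. Given $v$, draw a centred Gaussian matrix $X\in\mathbb R^{N\times N}$ with

$$\mathbb E[X_{jl}X_{j'l'}\mid v]=C_{jj'}(G_v)_{ll'}.$$

Each row $X_j$ has conditional law $\mathcal N(0,G_v)$. By (14), we can draw $\omega_j\in\Omega_j$ with first component $v$, using only $v$, $X_j$ and independent randomness, such that $\omega_j$ is uniform and $\mathbb E\|Y^j(\omega_j)-X_j\|\le\varepsilon$.

Set $\xi=(1,f_1(\omega_1),\dots,f_N(\omega_N))$ and $g=(0,X_{11},\dots,X_{NN})$. Then $\mathbb E\,gg^\top=\Lambda$. Given $v$, the centred Gaussian $g_l-C_{jl}X_{jl}$ is uncorrelated with $X_j$, and hence independent of $\omega_j$. Therefore $\mathbb E\,\xi_jg_l=C_{jl}\mathbb E\,\xi_jX_{jl}$. As $|\xi_j|\le1$ and $\langle f_j,\iota_jb^l\rangle=\langle b^j,b^l\rangle$, this gives

$$|\mathbb E\,\xi_jg_l-\Lambda_{jl}|\le\varepsilon.$$

Write $\xi=\bar h+g+\tilde r$ with $\bar h=(1,h(v))$. Both $g$ and $\tilde r$ are centred given $v$, and $|\mathbb E\,\tilde r_jg_l|\le\varepsilon$. Thus

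$$\mathbb E\,\xi\xi^\top=\mathbb E\,\bar h\bar h^\top+\Lambda+\mathbb E\,\tilde r\tilde r^\top+\Theta,\qquad|\Theta_{jl}|\le2\varepsilon.$$

The diagonal of this identity gives $\mathbb E\,\tilde r_j^2\le\|r_j\|^2+2\varepsilon$, and $\tilde r_0=0$. From $M\succeq0$ and $W\preceq\kappa D$ we conclude that

$$\mathbb E\,M[\xi]\ge M'[y]-O(\varepsilon),\qquad\mathbb E\,W[\xi]\le W'[(1,y)]+O(\varepsilon).$$

Now apply (3) to $\xi$ and use $W'[(1,y)]\ge d_0\ge1$. This yields $M'[y]\le(\mu_-+O(\varepsilon))W'[(1,y)]$. As $y$ was arbitrary, (10) gives

$$\bar\mu^*_{\mathrm{PWB}}\le\mu_-+O(\varepsilon).\tag{15}$$

For large $K$ and small $\varepsilon$, the bound in (13) exceeds $\gamma$ times the bound in (15). The number $\hat\mu$ then distinguishes the two cases of Lemma 4. ∎

The three propositions combine into the main result.

**Theorem 1.** Under Assumptions 1 and 2, and in particular for $\kappa=\kappa(\mathcal W_w)$,

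$$\max\Big\{\frac{2}{\pi\sqrt\kappa},\ \frac1{\sqrt{2\kappa}+1}\Big\}\,\bar\mu^*\le\bar\mu^*_{\mathrm{PWB}}\le\bar\mu^*.$$

For every $\kappa\ge1$, the worst-case factor of the SDP satisfies

$$\tfrac12\sqrt\kappa\le\Gamma(\kappa)\le\min\big\{\tfrac\pi2\sqrt\kappa,\ \sqrt{2\kappa}+1\big\}.$$

Unless P = NP, for no fixed $\kappa\ge1$ and $\gamma<\Gamma(\kappa)$ does a polynomial-time algorithm return a level in $[\bar\mu^*_{\mathrm{PWB}},\gamma\bar\mu^*_{\mathrm{PWB}}]$ on all rational instances with $\kappa(\mathcal W_w)\le\kappa$.

*Proof.* The upper bounds are Proposition 1. The lower bound follows from Proposition 2 if $\kappa\ge3$, and from $\Gamma(\kappa)\ge1$ otherwise. The last statement is Proposition 3. ∎

**Remark 1.** The lower bounds concern the certified level, rather than the true level of the controller which the SDP returns. They use specially chosen weights and are not claimed for the competitive ratio weight $\mathcal W_w=\mathcal O$. The upper bounds cover that weight whenever $\mathcal O\succ0$. In Proposition 3, the horizon and the system dimensions are part of the input.

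## 5. NUMERICAL EXAMPLE

Table 1 evaluates the bounds on $\bar\mu^*/\bar\mu^*_{\mathrm{PWB}}$ for the two-step system of Proposition 2. The entries come from the formulas above, with upper bounds rounded up.

*Table 1. Bounds on the ratio of the certified to the optimal level*

| $\kappa$ | Lower bound, Proposition 2 | Upper bound, Theorem 1 | Upper bound (1) |
|---|---|---|---|
| $10^2$ | 5 | 15.2 | 158 |
| $10^4$ | 50 | 143 | 15 708 |
| $10^6$ | 500 | 1 416 | 1 570 797 |

The scaling in Assumption 2 can give a further gain. For the discounted weight $\mathcal W_w=\operatorname{blkdiag}(I,0.8I,\dots,0.8^TI)$ with $T=25$, the factor in (1) is about $416$, whereas Theorem 1 gives $\pi/2$.

## 6. CONCLUSION

For pointwise ellipsoidal disturbances, the worst-case conservativeness of the generalised regret SDP, relative to the best causal linear controller, is of order $\sqrt{\kappa(\mathcal W_w)}$. This order is reached with two time steps, and the upper bound extends to constrained systems with the unconstrained benchmark. Over general weights and dimensions, no polynomial-time synthesis can certify a better worst-case factor unless P = NP. We have not found a closed form for $\Gamma(\kappa)$, and the sharp order for the competitive ratio weight remains open.
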